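# Jensen Inequalities with Adapted Auxiliary Functions and Exact Stability Conditions of Bounded Order for Light-Tailed Distributed Delays over Infinite Time-Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jensen-type inequalities over infinite intervals lead to sufficient linear matrix inequality (LMI) conditions for the stability of linear systems with distributed delays. This paper shows that a bounded number of auxiliary functions, adapted to the system, removes all of their conservativeness if the delay kernel integrates $\exp((\theta/\tau)^\beta)$ for some $\beta\in[1/2,1]$. We first prove a two-sided Jensen inequality whose gap is at most a prescribed fraction of the residual in a stable convolution equation. The same construction yields a necessary and sufficient LMI. Its order depends on the state dimension $n$, a bound on the system matrices and the tail of the kernel, but not on the stability margin. For gamma-distributed delays and, in discrete time, Poisson-distributed delays, the order is $O(n)$. For continuous-time functionals of the form considered, neither the exponent $1/2$ nor the growth in $n$ can be improved, and no fixed finite family of auxiliary functions suffices.

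## 1 Introduction

Delays distributed over an infinite horizon arise in models of traffic flow, populations and communication networks. Their stability is commonly studied with a Lyapunov–Krasovskii functional (LKF), whose derivative is bounded by an integral inequality. The accuracy of that inequality determines the quality of the resulting LMI.

Solomon and Fridman [12] used the Jensen inequality over infinite intervals for this purpose. Liu, Fridman, Johansson and Xia [7, Theorem 1] refined it. For a probability kernel $K$, a matrix $R\succ0$ and a nonzero auxiliary function $g$ with $\int g\,dK=0$, they proved

$$\int\omega^TR\omega\,dK\ \ge\ \Big(\int\omega\,dK\Big)^TR\Big(\int\omega\,dK\Big)+\frac{\big(\int g\omega\,dK\big)^TR\big(\int g\omega\,dK\big)}{\int g^2dK}.\tag{1}$$

They also gave double integral and summation versions, and applied them with an affine $g$ to gamma- and Poisson-distributed delays (see also [8]). The Bessel–Laguerre inequality [9] later allowed polynomials of any degree. Feng and Nguang [3] allowed any finite family of square integrable functions, and showed that their bound is optimal for the given family. What remains is to choose the family.

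**Question 1.** How many auxiliary functions are needed to make the gap in (1) negligible on the trajectories of a stable system, however close it is to instability?

The stability conditions in [7, 8, 9, 12] are only known to be sufficient. For a single point delay, Bajodek, Seuret and Gouaisbaut [2] proved that the Bessel–Legendre LMIs of [11] become necessary at a large enough order. Their estimate of that order involves the inverse of a matrix that is singular on the stability boundary. Criteria based on the delay Lyapunov matrix, such as [5, 15], are of a different kind: they test the positivity of precomputed matrices.

**Question 2.** For infinite distributed delays, can LMIs of one fixed order be necessary and sufficient up to the stability boundary?

We answer both questions by adapting the auxiliary functions to the characteristic function. For the tails specified in the abstract, Theorem 1 replaces (1) by a two-sided inequality with a bounded number of auxiliary functions. Theorem 2 gives an LMI that is exact at some order for every kernel with finite mean, and at a margin-independent order for those tails. Theorem 3 gives lower bounds that hold for arbitrary auxiliary functions.

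Several tools are borrowed: weighted Fekete points [10], Hardy's condition from the moment problem [13], state variables of Artstein's type [1], and the link between LKFs and small-gain conditions [14].

Section 2 contains the integral inequality and Section 3 its application. Sections 4 and 5 treat discrete time. The longer proofs are in the appendices.

**Notations.** $\mathbb C^+$ is the closed right half-plane, $\|\cdot\|$ is the spectral norm, $\dagger$ is the pseudoinverse, and a hat denotes the Laplace transform. A *kernel* is a probability measure $K$ on $[0,\infty)$ with mean $K_1\in(0,\infty)$. A time gap is included in $K$, and $k(s)=\int e^{-s\theta}dK(\theta)$. For $0<\beta\le1$ and $\tau>0$, put

$$w(\theta)=\exp((\theta/\tau)^\beta),\qquad \mathcal K_{\beta,\tau}=\Big\{K:\int w\,dK\le2\Big\}.$$

If $F$ is the Laplace transform of a real measure $\mu$ on $[0,\infty)$, put

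$$\|F\|_w=\int w\,d|\mu|,\qquad(\mathcal L_F\omega)(r)=\int\omega(r+\theta)\,d\mu(\theta).$$

The norm $\|\cdot\|_w$ is submultiplicative. On $L^2(0,\infty)$, $\mathcal L_F$ is the adjoint of the causal operator with transfer function $F$. It is therefore defined for every bounded analytic $F$, is multiplicative in $F$, and has norm at most $\sup|F|$.

## 2 Jensen integral inequalities with adapted auxiliary functions

We start from Bessel's inequality. It contains (1) and the double integral and summation inequalities of [7].

**Lemma 1** (cf. [3]). *Let $\mu$ be a positive measure, $R\succ0$, and let $g,\omega$ be vector functions in $L^2(\mu)$. Put $\Gamma=\int gg^Td\mu$ and $v=\int g\otimes\omega\,d\mu$. Then*

$$\mathcal E_{\mu,g}(\omega):=\int\omega^TR\omega\,d\mu-v^T(\Gamma^\dagger\otimes R)v=\min_\Theta\int(\omega-\Theta g)^TR(\omega-\Theta g)\,d\mu\ \ge0 .$$

**Proof.** Complete the square. The minimum is attained at $\Theta=(\int\omega g^Td\mu)\Gamma^\dagger$. ∎

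### 2.1 Choice of the auxiliary functions

Fix $\Lambda\ge1$ and $\Omega\ge1/\tau$. Call $F$ *admissible* if it has no zeros in $\mathbb C^+$ and

$$\|F\|_w\le\Lambda,\qquad|F(\Omega)|\ge1/\Lambda.\tag{2}$$

An admissible function may be arbitrarily small at points of $i[-\Omega,\Omega]$. For $\alpha>0$ and real $x$, let

$$\chi_x(s)=\frac{s-ix}{s-ix+2\alpha}.$$

**Lemma 2.** *Let $\beta\in[1/2,1]$. There are $\alpha>0$ and $m\in\mathbb N$, depending only on $\beta,\tau,\Lambda,\Omega$, such that for every admissible $F$ there are real $\nu_1,\dots,\nu_m\notin2\pi\mathbb Z$ with*

$$\prod_{j=1}^m|\chi_{\nu_j}(i\nu)|\le|F(i\nu)|,\qquad|\nu|\le\Omega.\tag{3}$$

*For $\beta=1$ one can take $\alpha=1/(2\tau)$ and $m=\lceil4\Omega\tau\log_2(16\Omega\tau\Lambda^2)\rceil$.*

**Proof.** See Appendix A.

A *filter of order $d$* is a ratio $B=q/p$ of real monic polynomials of degree $d$, where $p$ is Hurwitz and the roots of $q$ lie in $\mathbb C^+\setminus\{0\}$. Take a real controllable pair $(M,b)$ with $b\in\mathbb R^d$ and $\det(sI-M)=q(s)$, and set

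$$g(r)=\operatorname{col}\{1,\ e^{-Mr}b\}.\tag{4}$$

With $D=d/dr$, the entries of $g$ form a basis of the solutions of $Dq(-D)\pi=0$. Let $g_B$ be the function with Laplace transform $1/(sB(-s))$. Then $g_B=\gamma^Tg$ for a real vector $\gamma=\operatorname{col}\{\gamma_0,\gamma_1\}$, and comparing transforms gives

$$\gamma_0+s\gamma_1^T(sI-M)^{-1}b=1/B(s).\tag{5}$$

Define

$$\varepsilon_B=\int\!\!\int_0^\theta g_B^2(r)\,dr\,dK(\theta).$$

**Lemma 3.** *(a) Let $\beta\in[1/2,1]$ and $\varepsilon>0$. There is $d$, depending only on $\beta,\tau,\Lambda,\Omega,\varepsilon$, such that for every admissible $F$ there is a filter $B$ of order $d$ with*

$$|B|\le1\text{ on }\mathbb C^+,\qquad|B(i\nu)|\le|F(i\nu)|\text{ for }|\nu|\le\Omega,\qquad\varepsilon_B\le\varepsilon\text{ for all }K\in\mathcal K_{\beta,\tau}.$$

*For $\beta=1$ one can take $d=2m+\lceil2J\ln J\rceil$, with $m$ from Lemma 2 and $J=\max\{2,4\tau/\varepsilon\}$.*

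*(b) For every kernel, the filters $B=((s-1)/(s+1))^l$ satisfy $\varepsilon_B\to0$ as $l\to\infty$.*

**Proof.** With the frequencies of Lemma 2 and some $a>0$, let

$$B(s)=\Big(\frac{s-a}{s+a}\Big)^l\prod_{j=1}^m\chi_{\nu_j}(s)\chi_{-\nu_j}(s).$$

The first two properties are immediate. On the line $s=\sigma+i\nu$ with $\sigma>0$, the modulus of $1/\chi_x(-s)$ is at most $1+2\alpha/\sigma$, and it equals $1$ if $\sigma=\alpha$. Plancherel's theorem gives

$$\int_0^\theta g_B^2\,dr\le e^{2\sigma\theta}c_\sigma I_l(\sigma),\qquad I_l(\sigma)=\frac1{2\pi}\int_{\mathbb R}\Big|\frac{s-a}{s+a}\Big|^{2l}\frac{d\nu}{|s|^2}.\tag{6}$$

Here $c_\sigma=(1+2\alpha/\sigma)^{4m}$, and $c_\alpha$ may be replaced by $1$. We have $I_l(\sigma)\le1/(2\sigma)$, and $I_l(\sigma)\to0$ as $l\to\infty$.

Take $a=1$. The choice $\sigma=1/\theta$ bounds (6) by $e^2\theta(1+2\alpha\theta)^{4m}/2$, which is at most $\varepsilon w(\theta)/2$ for $\theta$ beyond some $\theta_0$. The choice $\sigma=1/\theta_0$ gives $\int_0^{\theta_0}g_B^2\le\varepsilon/2$ for large $l$. Neither $\theta_0$ nor $l$ depends on $F$. Thus $\int_0^\theta g_B^2\le\varepsilon w(\theta)/2$ for all $\theta$, and $\varepsilon_B\le\varepsilon$. With $m=0$, the same estimates and dominated convergence prove (b).

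For $\beta=1$ take $\sigma=\alpha$, $a=J\alpha$ and $l=\lceil2J\ln J\rceil$. If $|\nu|\le2a$, then $|(s-a)/(s+a)|^2\le1-1/(2J)$. Splitting the integral at $|\nu|=2a$ gives

$$I_l(\alpha)\le\frac{e^{-l/(2J)}}{2\alpha}+\frac1{2\pi a}\le\frac{2\tau}J .$$

Since $e^{2\alpha\theta}=w(\theta)$, we obtain $\varepsilon_B\le4\tau/J\le\varepsilon$. ∎

### 2.2 A two-sided Jensen inequality over infinite intervals

**Theorem 1.** *Let $\beta\in[1/2,1]$, $\tau>0$, $\Lambda\ge1$, $\Omega\ge1/\tau$ and $\varepsilon>0$. There is $d$, depending only on these numbers, with the following property. Let $F$ be admissible, with $|F(s)|\ge1/\Lambda$ for $s\in\mathbb C^+$, $|s|\ge\Omega$. Then there is a vector $g$ of the form (4), with $d$ nonconstant entries, such that*

$$0\le\int\omega^TR\omega\,dK-v^T(\Gamma^\dagger\otimes R)v\le\varepsilon\int_0^\infty(\mathcal L_F\dot\omega)^TR(\mathcal L_F\dot\omega)\,dr,\tag{7}$$

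*where $\Gamma=\int gg^TdK$ and $v=\int g\otimes\omega\,dK$. This holds for all $K\in\mathcal K_{\beta,\tau}$, all $R\succ0$ and all locally absolutely continuous $\omega$ with $\dot\omega\in L^2(0,\infty)$.*

*For every $\beta\in(0,1/2)$ there are $\tau,\Lambda,\Omega$ for which no such $d$ exists, even if arbitrary auxiliary functions are allowed.*

**Proof.** Replacing $\omega$ by $R^{1/2}\omega$, assume $R=I$. Take $B$ from Lemma 3(a) with $\varepsilon/\Lambda^2$ in place of $\varepsilon$. The function $B/F$ is bounded on $\mathbb C^+$, and its modulus is at most $\Lambda$ on the imaginary axis, hence everywhere. Therefore $u=\mathcal L_B\dot\omega$ satisfies $\|u\|_{L^2}\le\Lambda\|\mathcal L_F\dot\omega\|_{L^2}$.

In the sense of distributions on $(0,\infty)$,

$$Dq(-D)(g_B*u)=p(-D)u=Dq(-D)\omega .$$

The first equality is the definition of $g_B$, and the second is the definition of $u$. Hence $\omega-g_B*u=\Theta g$ for a constant matrix $\Theta$. Lemma 1 and the Cauchy–Schwarz inequality give

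$$0\le\mathcal E_{K,g}(\omega)\le\int|(g_B*u)(\theta)|^2dK(\theta)\le\varepsilon_B\|u\|_{L^2}^2,$$

which proves (7). The last assertion is proved in Appendix B. ∎

**Remark 1.** For a history $\omega(\theta)=x(t-\theta)$, the function $\mathcal L_F\omega$ is the residual of $x$ in the convolution equation with characteristic function $F$. Near instability, a small residual can produce an arbitrarily large history. Inequality (7) controls the gap by the residual alone, with $d$ independent of $\inf|F(i\nu)|$. Appending further functions to $g$ can only reduce the gap. Thus (7) can always be arranged to contain (1), or any given instance of the inequality of [3].

## 3 Stability analysis of continuous-time systems

Consider

$$\dot x(t)=Ax(t)+A_1y(t),\qquad y(t)=\int x(t-\theta)\,dK(\theta),\qquad x(t)\in\mathbb R^n,\tag{8}$$

with bounded Lipschitz initial functions. Let $\Delta(s)=sI-A-k(s)A_1$. The fundamental solution is integrable if and only if $\det\Delta\ne0$ on $\mathbb C^+$ [6, Theorem 3.3.5]. The initial function acts as a bounded forcing that tends to zero, while a root in $\mathbb C^+$ gives a nondecaying exponential solution. This condition is therefore equivalent to asymptotic stability, which we simply call *stability*.

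### 3.1 A sufficient condition

Let $q,M,b,g$ be as in (4). To ensure convergence, we allow imaginary roots of $q$ only if all moments of $K$ are finite. Put

$$c=\int e^{-M\theta}b\,dK,\qquad\Gamma=\int\!\!\int_0^\theta g(r)g^T(r)\,dr\,dK\succ0,$$

$$\zeta(t)=\int\!\!\int_0^\theta e^{-Mr}b\otimes x(t-\theta+r)\,dr\,dK(\theta).$$

The auxiliary functions are evaluated at the distance $r$ from the *start* of the window $[t-\theta,t]$. As a result, integration by parts gives a closed equation for every kernel:

$$\dot\zeta=(M\otimes I)\zeta+c\otimes x-b\otimes y .$$

With $\eta=\operatorname{col}\{x,\zeta\}$, we use a functional with the same three-term structure as in [7]:

$$V=\eta^TW\eta+\int\!\!\int_{t-\theta}^tx^TGx\,dr\,dK+\int\!\!\int_0^\theta\!\!\int_{t-\sigma}^t\dot x^TH\dot x\,dr\,d\sigma\,dK.\tag{9}$$

If $K$ has a finite second moment, then $V$ is finite and

$$\dot V=2\eta^TW\dot\eta+x^TGx+K_1\dot x^TH\dot x-\int x^T(t-\theta)Gx(t-\theta)\,dK-\int\!\!\int_{t-\theta}^t\dot x^TH\dot x\,dr\,dK.\tag{10}$$

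Let $\xi=\operatorname{col}\{x,\zeta,y\}$, and let $\Pi_x,\Pi_\zeta,\Pi_y,\Pi_\eta$ extract the indicated blocks of $\xi$. Set

$$\Pi_1=[A\ \ 0\ \ A_1],\qquad\Pi_2=[c\otimes I\ \ \ M\otimes I\ \ -b\otimes I],$$
$$\Pi_0=\operatorname{col}\{\Pi_1,\Pi_2\},\qquad\Pi_3=\operatorname{col}\{\Pi_x-\Pi_y,\Pi_2\}.$$

**Proposition 1.** *Suppose that there are $W\succ0$ of size $(d+1)n$ and $G,H\succ0$ of size $n$ such that*

$$\begin{aligned}\Xi={}&\Pi_\eta^TW\Pi_0+\Pi_0^TW\Pi_\eta+\Pi_x^TG\Pi_x-\Pi_y^TG\Pi_y\\&+K_1\Pi_1^TH\Pi_1-\Pi_3^T(\Gamma^{-1}\otimes H)\Pi_3\prec0.\end{aligned}\tag{11}$$

*Then (8) is stable. If $K$ has a finite second moment, then also $\dot V\le\xi^T\Xi\xi$.*

**Proof.** We have $\int\!\int_0^\theta g(r)\otimes\dot x(t-\theta+r)\,dr\,dK=\Pi_3\xi$. By Lemma 1, the two integrals in (10) are at least $y^TGy$ and $\xi^T\Pi_3^T(\Gamma^{-1}\otimes H)\Pi_3\xi$, respectively. This proves the bound on $\dot V$.

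Now let $K$ be any kernel, and suppose that $x(t)=e^{st}x_0\ne0$ is a solution with $s\in\mathbb C^+$. Since $|e^{st}|$ is nondecreasing, the same two integrals are at most $x^*Gx$ and $K_1\dot x^*H\dot x$. Hence $\xi^*\Xi\xi\ge2\operatorname{Re}s\ \eta^*W\eta\ge0$, contradicting (11). ∎

### 3.2 Necessity at a bounded order

**Theorem 2.** *(i) For every kernel, (8) is stable if and only if (11) is feasible with $q=(s-1)^d$ for some $d$.*

*(ii) Let $\beta\in[1/2,1]$ and $\tau,\rho>0$. There is $d=d(n,\beta,\tau,\rho)$ with the following property. For all $K\in\mathcal K_{\beta,\tau}$ and all $A,A_1$ with $\|A\|+\|A_1\|\le\rho$, system (8) is stable if and only if (11) is feasible for some $q$ of degree $d$.*

*(iii) If $\beta=1$ and $\rho\tau\ge2$, then (ii) holds with*

$$d\le C\big(n\rho\tau+(\rho\tau)^2\ln(\rho\tau)\big),$$

*where $C$ is an absolute constant.*

The proof uses the following small-gain lemma.

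**Lemma 4.** *Let (8) be stable. Suppose that a filter $B=q/p$ satisfies $\|s\Delta^{-1}(s)A_1B(s)\|\le L$ on $\mathbb C^+$ and $9L^2K_1\varepsilon_B\le1$. Then (11) is feasible for this $q$.*

**Proof.** Put $\delta=\sqrt{K_1\varepsilon_B}$ and $u=(\gamma^T\otimes I)\Pi_3\xi$. By (5), the coefficient of $y$ in $u$ is $-1/B(\infty)\ne0$. Thus $(\eta,u)$ are coordinates for $\xi$, and we can write

$$\Pi_0\xi=\mathcal A\eta+\mathcal Bu,\qquad\delta\Pi_1\xi=\mathcal C\eta+\mathcal Du .$$

Let $s\in\mathbb C^+$, and let a complex vector $\xi$ satisfy $\Pi_0\xi=s\eta$. Define

$$f=\operatorname{col}\{f_0,f_1\}=\int\!\!\int_0^\theta e^{-s(\theta-r)}g(r)\,dr\,dK .$$

Then $sf_0=1-k$, $(sI-M)f_1=c-kb$ and $|\gamma^Tf|\le\delta$. For $\tilde y=y-kx$ and $\tilde\zeta=\zeta-f_1\otimes x$ we obtain

$$\Delta x=A_1\tilde y,\qquad((sI-M)\otimes I)\tilde\zeta=-b\otimes\tilde y,$$
$$u-(\gamma^Tf)sx=-\gamma_0\tilde y+s(\gamma_1^T\otimes I)\tilde\zeta .$$

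The second identity implies $q(s)\tilde\zeta=-\operatorname{adj}(sI-M)b\otimes\tilde y$. Multiplying the third by $q(s)$ and using (5) therefore gives

$$\tilde y=-B(s)\big(u-(\gamma^Tf)sx\big),\tag{12}$$

also at the roots of $q$. It follows that $|sx|\le L(|u|+\delta|sx|)$. Since $\delta L\le1/3$,

$$\delta|sx|\le|u|/2.\tag{13}$$

Suppose that $u=0$. Then (13), (12) and the invertibility of $\Delta(s)$ give $x=y=0$. What remains is $((sI-M)\otimes I)\zeta=0$ and $s(\gamma_1^T\otimes I)\zeta=0$. The matrix $M$ is invertible, and $(\gamma_1^T,M)$ is observable by (5), because $p$ and $q$ are coprime. Hence $\zeta=0$, so $\mathcal A$ is Hurwitz.

By (13), the system $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ has $H_\infty$ norm at most $1/2$. For a Hurwitz $\mathcal A$ and a norm below $1$, the bounded real lemma [4] provides $W\succ0$ with

$$2\eta^TW(\mathcal A\eta+\mathcal Bu)+|\mathcal C\eta+\mathcal Du|^2-|u|^2<0\qquad\text{for }(\eta,u)\ne0 .$$

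Since $\gamma^T\Gamma\gamma=\varepsilon_B$, the Cauchy–Schwarz inequality gives $|u|^2\le\varepsilon_B\,\xi^T\Pi_3^T(\Gamma^{-1}\otimes I)\Pi_3\xi$. Thus (11) holds with $H=\varepsilon_BI$ and a small $G\succ0$. ∎

**Proof of Theorem 2.** Sufficiency is Proposition 1. Let (8) be stable. Then $s\Delta^{-1}A_1$ is bounded on $\mathbb C^+$, so (i) follows from Lemmas 3(b) and 4.

For (ii), increase $\rho$ if necessary so that $\rho\tau\ge2$. Write

$$E(s)=\frac{\Delta(s)}{s+\rho}=I-u_1\Big(I+\frac A\rho\Big)-u_2\frac{A_1}\rho,\qquad u_1=\frac\rho{s+\rho},\quad u_2=ku_1 .$$

Since $w(\theta)\le e^{1+\theta/\tau}$, we have $\|u_1\|_w\le6$ and $\|u_2\|_w\le12$. As a polynomial in $(u_1,u_2)$, $\det E$ is bounded by $49^n$ on the bidisc of radius $24$. Cauchy's estimates for its coefficients give

$$\|\det E\|_w\le49^n\sum_{j,l\ge0}4^{-j}2^{-l}\le3\cdot49^n .$$

All singular values of $E(2\rho)$ are at least $1/3$. Hence $F=2^{-n}\det E$ is admissible with $\Omega=2\rho$ and $\Lambda=2^{7n}$.

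Take $B$ from Lemma 3(a) with $\varepsilon=1/(72\rho^2\tau)$. On $\mathbb C^+$ we have $\|E\|\le2$, and therefore

$$\|s\Delta^{-1}\|\,|F|\le\|E^{-1}\|\,|F|\le1 .$$

For $s\in\mathbb C^+$ with $|s|\ge2\rho$ we have $\|s\Delta^{-1}\|\le2$. Consequently $\|s\Delta^{-1}A_1B\|\le2\rho$ on the imaginary axis, and on $\mathbb C^+$ by the maximum principle. Finally, $\theta/\tau\le w(\theta)$ gives $K_1\le2\tau$, so Lemma 4 applies with $L=2\rho$.

For $\beta=1$, Lemmas 2 and 3 give

$$d=2\big\lceil8\rho\tau\,(14n+\log_2(32\rho\tau))\big\rceil+\lceil2J\ln J\rceil,\qquad J=288(\rho\tau)^2,$$

which proves (iii). ∎

The *gamma kernel* with shape $N$, scale $T$ and gap $h$ has density proportional to $(\theta-h)^{N-1}e^{-(\theta-h)/T}$ on $\theta>h$.

**Corollary 1.** *For gamma kernels of any real shape $N\ge1$ and $\|A\|+\|A_1\|\le\rho$, stability is equivalent to the feasibility of (11) for some $q$ of degree at most $C(n\bar\rho+\bar\rho^2\ln\bar\rho)$. Here $\bar\rho=2+\rho(h+NT)$ and $C$ is absolute.*

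**Proof.** For $\tau\ge2(h+NT)$ we have $\int e^{\theta/\tau}dK=e^{h/\tau}(1-T/\tau)^{-N}\le2$, because $-\ln(1-x)\le2x\ln2$ on $[0,1/2]$. Apply Theorem 2(iii) with $\tau=2\bar\rho/\rho$. ∎

**Remark 2.** The polynomial $q$ depends on the system. Its imaginary roots come from the finite-dimensional maximization (A.1), which uses only $|\det\Delta(i\nu)|$ on a bounded interval. That maximization is not claimed to be convex. The constants above are large and have not been optimized.

### 3.3 Lower bounds on the order

Replace $\zeta$ in (9) by $\int_0^\infty f(\theta)\otimes x(t-\theta)\,d\theta$, with an arbitrary $f\in L^1((0,\infty);\mathbb R^d)$. Let $W$ be any symmetric matrix and let $G,H\succ0$. Call the result a *valid functional of order $d$* if, at every bounded Lipschitz history, $V\ge0$ and the exact derivative (10) is nonpositive.

For kernels with a finite second moment, a solution of (11) gives a valid functional. The definition involves no bounding technique, so the following theorem applies whichever integral inequality is used.

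**Theorem 3.** *(i) For every $\beta\in(0,1/2)$ there are $\tau,\rho>0$ such that, for every $d$, some stable scalar system with $K\in\mathcal K_{\beta,\tau}$ and $|A|+|A_1|\le\rho$ has no valid functional of order $d$.*

*(ii) Fix a gamma kernel with integer shape and gap $h>0$. For every $n$ there is a stable system of dimension $n$, with $\|A\|+\|A_1\|\le3/K_1$, all of whose valid functionals have order $d\ge(n-5)/8$.*

*(iii) For the kernel and the norm bound in (ii), no single vector $f$ of finite length yields valid functionals for all stable systems of dimension two.*

**Proof.** See Appendix B. The kernel in (i) is allowed to depend on $d$.

### 3.4 Example

In the example of two cars on a ring in [7], the sum of the two states is constant. Their difference obeys (8) with $A=0$, $A_1=-4$ and a gamma kernel with $N=2$. The loop gain has a single crossover, at $\nu(1+\nu^2T^2)=4$. By the Nyquist criterion, with $u=\nu T\in(0,1]$, the stability boundary is

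$$T=\tfrac14u(1+u^2),\qquad h=\tfrac14(1+u^2)\big(\tfrac\pi2-2\arctan u\big).$$

The table compares the resulting limits on $T$.

| $h$ | $10^{-5}$ | 0.01 | 0.15 | 0.34 | 0.35 | 0.36 |
|---|---|---|---|---|---|---|
| [12], as reported in [7] | 0.274 | 0.265 | 0.141 | 0.005 | – | – |
| [7, Proposition 2] | 0.322 | 0.312 | 0.168 | 0.014 | 0.008 | 0.003 |
| Exact boundary | 0.500 | 0.480 | 0.229 | 0.029 | 0.023 | 0.017 |

The last row is computed from the formula, without solving LMIs. The stability region is bounded, so by Corollary 1 every point of it is certified by (11) at an order with a common bound.

## 4 Jensen summation inequalities with infinite sequences

In this section and the next, kernels have infinite support contained in $\mathbb Z^+=\{0,1,\dots\}$, and $\tau\ge1$. We write $z=e^s$, denote the forward shift by $S$, and put $\nabla=S-1$.

A *discrete filter of order $d$* is a ratio $B(z)=q(z)/p(z)$ of real polynomials of degree $d$. The polynomial $q$ is monic, its roots lie in $|z|\ge1$, and $q(1)\ne0$. The roots of $p$ lie in $|z|<1$. With $(M,b)$ as before, define

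$$g(r)=\operatorname{col}\{1,M^{-r-1}b\},\qquad\sum_{r\ge0}g_B(r)z^r=\frac1{(1-z)B(z)},\qquad\varepsilon_B=\sum_\theta K(\theta)\sum_{r=0}^{\theta-1}g_B^2(r).\tag{14}$$

Again $g_B=\gamma^Tg$, and now

$$\gamma_0+(z-1)\gamma_1^T(zI-M)^{-1}b=1/B(z).\tag{15}$$

**Lemma 5.** *(a) Let $\beta\in[1/2,1]$, $\Omega\ge\pi$ and $\varepsilon>0$. There is $d=d(\beta,\tau,\Lambda,\Omega,\varepsilon)$ such that for every admissible $F$ there is a discrete filter of order $d$ with $|B(e^{i\nu})|\le|F(i\nu)|$ for $|\nu|\le\pi$ and $\varepsilon_B\le\varepsilon$ for all $K\in\mathcal K_{\beta,\tau}$. For $\beta=1$ one can take $d=2m+\lceil5\tau\ln(1+6\tau/\varepsilon)\rceil$.*

*(b) For every kernel, the filters $B=((z-2)/(2z-1))^l$ satisfy $\varepsilon_B\to0$.*

**Proof.** Take $\alpha,m,\nu_j$ from Lemma 2, put $\varrho=e^{-\alpha}$, and let

$$B(z)=\Big(\frac{z-2}{2z-1}\Big)^l\prod_{j=1}^m\tilde\chi_{\nu_j}(z)\tilde\chi_{-\nu_j}(z),\qquad\tilde\chi_x(z)=\varrho\,\frac{z-e^{ix}}{z-\varrho^2e^{ix}} .$$

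We have $|\tilde\chi_x|=1$ on $|z|=\varrho$ and $|\tilde\chi_x|\le1$ outside this circle. The Schwarz lemma in $\operatorname{Re}s>-\alpha$ gives $|\tilde\chi_x(e^s)|\le|\chi_x(s)|$, so (3) yields the bound on $|B|$.

On $|z|=\sigma<1$ we have $|(2z-1)/(z-2)|\le(2+\sigma)/3$. Parseval's identity gives

$$\sum_{r<\theta}g_B^2(r)\le\frac{c_\sigma\,\sigma^{-2\theta}}{1-\sigma}\Big(\frac{2+\sigma}3\Big)^{2l},\qquad c_\sigma=\Big(\frac2{\varrho(1-\sigma)}\Big)^{4m},$$

where $c_\varrho$ may be replaced by $1$. For fixed $\theta$ this tends to zero as $l\to\infty$. With $\sigma=\theta/(\theta+1)$ it is bounded by a polynomial in $\theta$ that is independent of $l$ and is linear if $m=0$. Both assertions now follow as in Lemma 3.

For $\beta=1$ take $\sigma=\varrho$. Since $1-\varrho\ge1/(3\tau)$, we get $\varepsilon_B\le6\tau e^{-2l/(9\tau)}$. ∎

**Theorem 4.** *Let $\beta,\Omega,\varepsilon,d$ be as in Lemma 5(a). Let $F$ be admissible and be the transform of a measure on $\mathbb Z^+$ with nonzero mass at $0$. Then there is $g$ of the form (14), with $d$ nonconstant entries, such that*

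$$0\le\mathcal E_{K,g}(\omega)\le\varepsilon\sum_{r\ge0}(\mathcal L_F\nabla\omega)^T(r)\,R\,(\mathcal L_F\nabla\omega)(r)$$

*for all $K\in\mathcal K_{\beta,\tau}$, $R\succ0$ and sequences $\omega$ with $\nabla\omega\in\ell^2$.*

**Proof.** Assume $R=I$ and take $B$ from Lemma 5(a). As a function of $z$, $B/F$ is analytic in $|z|>1$ and at infinity, so $|B/F|\le1$ there. Hence $u=\mathcal L_B\nabla\omega$ satisfies $\|u\|_{\ell^2}\le\|\mathcal L_F\nabla\omega\|_{\ell^2}$.

Let $\tilde q,\tilde p$ be the reversed polynomials, and put $\tilde\omega(\theta)=\sum_{r<\theta}g_B(\theta-1-r)u(r)$. Comparing generating functions gives $\nabla\tilde q(S)\tilde\omega=\tilde p(S)u$, and the definition of $u$ gives $\tilde p(S)u=\nabla\tilde q(S)\omega$. Thus $\omega-\tilde\omega=\Theta g$. Lemma 1 and the Cauchy–Schwarz inequality give $\mathcal E_{K,g}(\omega)\le\varepsilon_B\|u\|_{\ell^2}^2$. ∎

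## 5 Stability analysis of discrete-time systems

Consider

$$x(t+1)=Ax(t)+A_1y(t),\qquad y(t)=\sum_{\theta\ge0}K(\theta)x(t-\theta),\tag{16}$$

with bounded initial data. Let $\Delta=zI-A-kA_1$, where $k=\sum K(\theta)z^{-\theta}$. By Wiener's lemma, (16) is stable if and only if $\det\Delta\ne0$ for $|z|\ge1$.

With $g$ from (14), put

$$c=\sum_\theta K(\theta)M^{-\theta}b,\qquad\Gamma=\sum_\theta K(\theta)\sum_{r<\theta}g(r)g^T(r)\succ0,$$
$$\zeta(t)=\sum_\theta K(\theta)\sum_{r<\theta}M^{-r-1}b\otimes x(t-\theta+r).$$

Roots of $q$ on the unit circle are allowed only if all moments of $K$ are finite. With the matrices of Section 3.1, we have $\eta(t+1)=\Pi_0\xi(t)$. Let $\Pi_4=\Pi_1-\Pi_x$ and $\Pi_5=\operatorname{col}\{\Pi_x-\Pi_y,\Pi_2-\Pi_\zeta\}$. Consider the following LMI in $W,G,H\succ0$:

$$\begin{aligned}&\Pi_0^TW\Pi_0-\Pi_\eta^TW\Pi_\eta+\Pi_x^TG\Pi_x-\Pi_y^TG\Pi_y\\&\qquad+K_1\Pi_4^TH\Pi_4-\Pi_5^T(\Gamma^{-1}\otimes H)\Pi_5\prec0.\end{aligned}\tag{17}$$

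**Theorem 5.** *(i) System (16) is stable if and only if (17) is feasible for some $q$.*

*(ii) If $K\in\mathcal K_{\beta,\tau}$ with $\beta\in[1/2,1]$ and $\|A\|+\|A_1\|\le\rho$, then the degree of $q$ can be chosen to depend only on $n,\beta,\tau,\rho$.*

*(iii) For $\beta=1$ and $\rho\ge2$, a degree at most $C\tau(n+\ln\tau)\ln^2\rho$ suffices, with $C$ absolute. This covers the Poisson kernel with parameter $\lambda$ and gap $h$, with $\tau=2(h+\lambda+1)$.*

**Proof.** *Sufficiency.* We have $\sum_\theta K(\theta)\sum_{r<\theta}g(r)\otimes\nabla x(t-\theta+r)=\Pi_5\xi$. Suppose that $x(t)=z^tx_0\ne0$ is a solution with $|z|\ge1$. As in Proposition 1, Lemma 1 shows that the form (17) at the corresponding $\xi$ is at least $(|z|^2-1)\eta^*W\eta\ge0$, a contradiction.

*The small-gain step.* Let (16) be stable. Suppose that $\|(z-1)\Delta^{-1}A_1B\|\le L$ for $|z|\ge1$ and that $\delta L\le1/3$, where $\delta^2=K_1\varepsilon_B$. Put $u=(\gamma^T\otimes I)\Pi_5\xi$, so that $(\eta,u)$ are again coordinates for $\xi$. The vector $f=\sum_\theta K(\theta)\sum_{r<\theta}z^{r-\theta}g(r)$ satisfies

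$$(z-1)f_0=1-k,\qquad(zI-M)f_1=c-kb,\qquad|\gamma^Tf|\le\delta .$$

If $\Pi_0\xi=z\eta$, the computation of Lemma 4, with (15) in place of (5), gives

$$y-kx=-B(z)\big(u-(\gamma^Tf)(z-1)x\big),\qquad\delta|(z-1)x|\le|u|/2 .$$

For $u=0$ this forces $x=y=0$. It then forces $\zeta=0$, because $q(1)\ne0$ and $(\gamma_1^T,M)$ is observable. So the system from $u$ to $\delta\Pi_4\xi$ is Schur stable with gain at most $1/2$. The discrete bounded real lemma [4] gives (17) with $H=\varepsilon_BI$ and a small $G$. Together with Lemma 5(b), this proves (i).

*The order.* Let $E=\Delta/z=I-z^{-1}A-z^{-1}kA_1$ and $F=(1+\rho)^{-n}\det E$. Since $\|z^{-1}\|_w\le3$ and $\|z^{-1}k\|_w\le6$, Cauchy's estimates on the bidisc of radius $12$ give $\|F\|_w\le3\cdot12^n$. At $s=\Omega=\pi+\ln(1+\rho)$, all singular values of $E$ are at least $1/2$. Thus $F$ is admissible with $\Lambda=(36(1+\rho))^n$.

Because $\|E\|\le1+\rho$, we have $\|E^{-1}\|\,|F|\le1$. By the maximum principle, the filter of Lemma 5(a) with $\varepsilon=1/(72\rho^2\tau)$ satisfies the hypotheses of the small-gain step with $L=2\rho$. This proves (ii), and the explicit orders in Lemmas 2 and 5 give the bound in (iii). For the Poisson kernel, $\ln\int e^{\theta/\tau}dK=h/\tau+\lambda(e^{1/\tau}-1)\le0.65<\ln2$. ∎

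## 6 Conclusions

For kernels in $\mathcal K_{\beta,\tau}$ with $\beta\in[1/2,1]$, adapted auxiliary functions give two-sided Jensen inequalities and exact LMI conditions whose order does not depend on the stability margin. This includes gamma- and Poisson-distributed delays with a gap. For continuous-time functionals of the form (9), the threshold $\beta=1/2$ and the linear growth in $n$ are optimal, and adaptation cannot be avoided. The best dependence on $\rho\tau$ remains open.

## Appendix A

**Proof of Lemma 2.** It suffices to obtain (3) with $|F|/2$ on the right, since the frequencies can then be moved slightly off $2\pi\mathbb Z$.

Let $\pi_x(\nu)=\chi_x(i\nu)$ if $\beta=1$, and $\pi_x(\nu)=\nu-x$ if $\beta<1$. In both cases $|\pi_x(\nu)|$ is symmetric in $x$ and $\nu$. Choose $x_0,\dots,x_m\in[-\Omega,\Omega]$ to maximize

$$\prod_{j<l}|\pi_{x_j}(x_l)|\Big/\prod_j|F(ix_j)|.\tag{A.1}$$

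These points are distinct. Put $P_j=\prod_{l\ne j}\pi_{x_l}$ and $c_j=F(ix_j)/P_j(x_j)$. Varying $x_j$ alone in (A.1) shows that

$$|c_j|\,|P_j(\nu)|\le|F(i\nu)|,\qquad|\nu|\le\Omega.\tag{A.2}$$

It remains to bound $\max_j|c_j|$ from below.

*Case $\beta=1$.* Suppose that all $|c_j|<2$. Put $X=\prod_{j=0}^m\chi_{x_j}$ and $\kappa=\Omega\tau\ge1$. The function

$$F/X-\sum_jc_j/\chi_{x_j}$$

has removable singularities at the points $ix_j$ and is bounded on $\operatorname{Re}s\ge-\alpha$. On the boundary line $|\chi_x|=1$, so its modulus is at most $\Lambda+2(m+1)$ throughout the half-plane.

For $|x|\le\Omega$ we have $2^{1/\kappa}\le1+1/\kappa\le|\chi_x(\Omega)|^{-2}\le4$. Evaluate the function above at $s=\Omega$, use (2), and write $y=(m+1)/(2\kappa)\ge8$. This gives

$$2^y\le\Lambda\big(\Lambda+6(m+1)\big)\le13\kappa\Lambda^2y\le13\kappa\Lambda^22^{y/2}.$$

The choice of $m$ gives $2^{y/2}\ge16\kappa\Lambda^2$, a contradiction. Hence some $|c_j|\ge2$, and (A.2) is the required bound.

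*Case $1/2\le\beta<1$.* Let $\mathcal F$ be the set of all functions satisfying (2), with or without zeros. Regard them as functions of $\nu\in[-\Omega,\Omega]$, and count zeros with multiplicity. We use three facts.

1. The set $\mathcal F$ is compact in $C^\infty[-\Omega,\Omega]$. Indeed, the measures $w\,d\mu$ lie in a weak-* compact ball, and $\theta^je^{-s\theta}/w(\theta)$ vanishes at infinity for all $j$ and $s\in\mathbb C^+$. Moreover, each derivative is uniformly bounded on $\mathcal F$.

2. No member of $\mathcal F$ has a zero of infinite order. This is Hardy's argument [13]. At such a zero $x$, all moments of $e^{-ix\theta}d\mu$ vanish. Since $\beta\ge1/2$, the function $t\mapsto\int\cos(t\sqrt\theta)e^{-ix\theta}d\mu$ is analytic in a strip around the real axis. Its Taylor series at $0$ vanishes, so the function is zero. Hence $\mu=0$, contrary to (2).

3. A $C^\infty$ limit of functions with at least $l$ zeros has at least $l$ zeros. This follows from Rolle's theorem, applied to the real and imaginary parts.

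Together, these facts give an $m$ such that every member of $\mathcal F$ has at most $m$ zeros. Use this $m$ in (A.1).

Suppose that $\max_j|c_j|\to0$ along a sequence of admissible functions. The polynomials $\sum_jc_jP_j$ then tend to zero, while each difference $F(i\nu)-\sum_jc_jP_j(\nu)$ has $m+1$ zeros. By facts 1 and 3, some member of $\mathcal F$ has $m+1$ zeros, which is impossible.

Hence $\max_j|c_j|\ge c_*>0$, uniformly in $F$. Since $|\chi_x(i\nu)|\le|\nu-x|/(2\alpha)$, any $\alpha$ with $(2\alpha)^mc_*\ge2$ completes the proof. ∎

## Appendix B

### B.1 A function with a zero of infinite order

Let $\beta<1/2$. Choose $\beta_0\in(0,1)$ and $\beta_1$ with $\beta<\beta_1<\beta_2:=\beta_0/(1+\beta_0)$. Define

$$\Phi(s)=\exp\big(1-(1+1/s)^{\beta_0}\big).$$

This function is analytic and nonzero outside $[-1,0]$, and $\Phi(\infty)=1$. Fix $\vartheta\in(\pi/2,\pi)$ with $\beta_0\vartheta<\pi/2$. In the sector $|\arg s|\le\vartheta$ we have $|\arg(1+1/s)|\le\vartheta$ and $|1+1/s|\ge\sin\vartheta/|s|$. Therefore, for some $c>0$,

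$$|\Phi(s)|\le\exp(1-c|s|^{-\beta_0})\qquad\text{in this sector.}\tag{B.1}$$

We have $\Phi=1+\hat\psi$ with the real function $\psi(\theta)=\frac1{2\pi i}\oint_{|s|=2}e^{s\theta}\Phi(s)\,ds$. Replace the arc inside the sector by the two bounding radii. On the new contour $\operatorname{Re}s\le|s|\cos\vartheta$. Since $\theta r+r^{-\beta_0}\ge\theta^{\beta_2}$ for $r>0$, (B.1) gives constants $C,c'>0$ with

$$|\psi(\theta)|+|\psi'(\theta)|\le C\exp(-c'\theta^{\beta_2}).\tag{B.2}$$

**Proof of the last assertion of Theorem 1.** Let $dK=e^{-\theta}d\theta$, and take $\tau\ge1$ so large that $K\in\mathcal K_{\beta,\tau}$. By (B.2), the functions $F(s)=\Phi(s+\delta)$, $0<\delta\le1$, satisfy the hypotheses with $\Omega=1$ and a common $\Lambda$.

Given any $d+1$ auxiliary functions, choose $\omega=e^{-\delta\theta}\pi(\theta)$ orthogonal to them in $L^2(K)$, where $\pi$ is a polynomial of degree at most $d+1$ with unit coefficient vector. For $R=1$ the gap equals $\int\omega^2dK$, which is bounded below independently of $\delta$.

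On the other hand, $\mathcal L_F\dot\omega$ is a combination, with bounded coefficients, of the functions $\Phi^{(l)}(2\delta)r^je^{-\delta r}$ with $j,l\le d+1$. By (B.1) and Cauchy's estimates, its $L^2$ norm tends to zero with $\delta$. So (7) fails for small $\delta$. ∎

### B.2 A limit lemma

We now allow scalar systems with complex coefficients and Hermitian functionals. Write $\bar K(\theta)=K((\theta,\infty))$.

Consider a sequence of such systems, indexed by $j$, whose kernels $K^j$ have bounded second moments. Assume that the coefficients converge and that $K^j\to K$ in total variation, where $K$ has a bounded density $\kappa$. Assume also that the limit characteristic function $\Delta$ has no zeros in $\operatorname{Re}s>0$.

Suppose that each system has a valid functional of order $d$, with data $f_j,G_j,H_j$. Normalize $G_j+H_j=1$, and pass to a subsequence along which $(G_j,H_j)\to(G,H)$.

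**Lemma 6.** *Let $\phi_j\to\phi$ in a finite-dimensional space of real $C_c^\infty(0,\infty)$ functions, and suppose that*

$$\int f_j\phi_j\,d\theta=0,\qquad\int f_j\phi_j'\,d\theta=0,\qquad\int\phi_j\,dK^j=0.\tag{B.3}$$

*Let $x$ solve the limit system with $x(-\theta)=\phi(\theta)$. Put*

$$u=\dot x-Ax-A_1y\ \text{ on }\mathbb R,\qquad\lambda=G\kappa\phi-H(\bar K\phi')' .$$

*Then $u$ and $\lambda$ have compact support, and their two-sided Laplace transforms satisfy*

$$\hat\lambda(s)\hat u(s)/\Delta(s)=O\big((\operatorname{Re}s)^{-1/2}\big)\qquad\text{as }\operatorname{Re}s\downarrow0 .$$

**Proof.** Regard $D_j=-\dot V_j$ as a nonnegative Hermitian form in the history $\omega(\theta)=x(t-\theta)$. By (B.3), the quantities $x,y,\dot x,\eta,\dot\eta$ all vanish at the history $\phi_j$. Hence (10) gives

$$D_j(\omega,\phi_j)=G_j\int\omega\phi_j\,dK^j+H_j\int\bar K^j\omega'\phi_j'\,d\theta .$$

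Moreover, $D_j(\phi_j,\phi_j)$ and $V_j(\phi_j)$ do not involve $W_j$, and they are bounded in $j$.

Let $\omega_j^t$ be the history at time $t$ of the $j$th system started from $\phi_j$. The Cauchy–Schwarz inequality for $D_j$ and the condition $V_j\ge0$ give

$$\int_0^\infty|D_j(\omega_j^t,\phi_j)|^2dt\le D_j(\phi_j,\phi_j)\,V_j(\phi_j)\le C .$$

By Gronwall's inequality, the solutions and their derivatives converge uniformly on bounded intervals. Integration by parts then shows that $D_j(\omega_j^t,\phi_j)\to(\lambda*x)(t)$. By Fatou's lemma, $\lambda*x\in L^2(0,\infty)$.

The functions $x$, $u$ and $\lambda*x$ vanish near $-\infty$, and $u=0$ for $t>0$. The transform of $\lambda*x$ is therefore analytic in $\operatorname{Re}s>0$ and is $O((\operatorname{Re}s)^{-1/2})$ near the axis. It equals $\hat\lambda\hat u/\Delta$ for large $\operatorname{Re}s$, and hence for all $\operatorname{Re}s>0$. ∎

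### B.3 Proof of Theorem 3

**Part (i).** We first turn $\Phi$ into the characteristic function of a system with a positive kernel. Put $\psi_\pm=e^{\pm i\nu_0\theta}\psi$ and $\varphi=\psi_++\psi_-+\psi_+*\psi_-$. The function $\varphi$ is real, satisfies a bound of the form (B.2), and has

$$1+\hat\varphi(s)=\Phi(s-i\nu_0)\Phi(s+i\nu_0).$$

Integration by parts gives $\sup_\theta|\int_0^\theta\varphi|=O(1/\nu_0)$. Fix $\nu_0$ so that this supremum is at most $1/4$.

Let $\ell(\theta)=\exp(-a\theta^{\beta_1})$, with $a>0$ so small that $\int_0^\infty|\varphi(r)|(e^{ar^{\beta_1}}-1)\,dr\le1/4$. Since $1\le\ell(\theta-r)/\ell(\theta)\le e^{ar^{\beta_1}}$ for $0\le r\le\theta$, we get

$$\ell/2\le\ell+\varphi*\ell\le3\ell/2 .$$

Also $|\varphi'|=O(\ell)$. For large $C_1$, the function $\kappa_0=\varphi'+C_1(\ell+\varphi*\ell)$ is therefore positive and $O(\ell)$. Define

$$\Delta(s)=s+\varphi(0)+\hat\kappa_0(s)=\big(s+C_1\hat\ell(s)\big)\Phi(s-i\nu_0)\Phi(s+i\nu_0).$$

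The function $\ell$ is completely monotone, so $\operatorname{Re}\hat\ell>0$ in $\operatorname{Re}s>0$. Hence $\Delta$ has no zeros there.

It follows that $\Delta(s+1/j)$ is the characteristic function of a stable scalar system whose kernel is proportional to $e^{-\theta/j}\kappa_0$. The coefficients are bounded in $j$. Choose $\tau$ so that the normalization of $\kappa_0$ lies in $\mathcal K_{\beta,\tau}$. Reweighting by a decreasing function cannot increase the mean of $w$, so all these kernels lie in $\mathcal K_{\beta,\tau}$.

Suppose that all these systems have valid functionals of order $d$. In a fixed space of test functions of dimension $2d+2$, choose unit vectors $\phi_j$ satisfying the $2d+1$ conditions (B.3). Pass to a limit $\phi\ne0$. In Lemma 6 we have $\lambda\ne0$ because $\int\lambda\phi>0$, and $u\ne0$ because $x\ne0$.

So $\hat\lambda\hat u$ is a nonzero entire function and vanishes to at most finite order at $i\nu_0$. By (B.1), $\Delta(i\nu_0+\sigma)$ decays faster than any power of $\sigma$ as $\sigma\downarrow0$. This contradicts Lemma 6.

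**Parts (ii) and (iii).** Take distinct $\nu_1,\dots,\nu_{n_0}\in(0,1/K_1]$. Let $a_0=1/(2K_1)$, and consider the scalar systems

$$\dot x=\big(i\nu_l-a_0k(i\nu_l)-1/j\big)x+a_0y.\tag{B.4}$$

Their characteristic functions are $\Delta_l+1/j$, where

$$\Delta_l(s)=(s-i\nu_l)\Big(1+a_0\frac{k(i\nu_l)-k(s)}{s-i\nu_l}\Big).$$

Since $k$ is $K_1$-Lipschitz on $\mathbb C^+$, the last factor has real part at least $1/2$ there. A root of $\Delta_l+1/j$ in $\mathbb C^+$ would thus satisfy $\operatorname{Re}(s-i\nu_l)<0$, which is impossible. So (B.4) is stable. Its real two-dimensional form satisfies $\|A\|+\|A_1\|\le3/K_1$ for large $j$.

*Claim. If, for infinitely many $j$, one vector $f_j$ of length $d$ gives valid functionals for all $n_0$ systems (B.4), then $n_0\le4d+2$.*

Pass to a subsequence along which the normalized weights converge to $(G^{(l)},H^{(l)})$ for each $l$. Let $\lambda_l,u_l$ be the functions of Lemma 6 for the $l$th limit system. Both depend linearly on $\phi$.

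Integration by parts shows that the functional $\phi\mapsto\hat\lambda_l(i\nu_l)$ has density

$$\big[(G^{(l)}-i\nu_lH^{(l)})\kappa(\theta)+\nu_l^2H^{(l)}\bar K(\theta)\big]e^{-i\nu_l\theta}.$$

For $\theta>h$ this is a nonzero polynomial times $e^{-(1/T+i\nu_l)\theta}$. These $n_0$ functionals are therefore linearly independent.

To compute $\hat u_l(i\nu_l)$, extend the initial function by zero to $t>0$. The residual of this extension has zero transform at $i\nu_l$, because $\Delta_l(i\nu_l)=0$. It equals $u_l$ for $t<0$ and $-a_0\int\kappa(t+\theta)\phi(\theta)\,d\theta$ for $t>0$. So $\phi\mapsto\hat u_l(i\nu_l)$ has density $a_0\int_0^\infty e^{-i\nu_lt}\kappa(t+\theta)\,dt$. For $\theta<h$ this is $a_0k(i\nu_l)e^{i\nu_l\theta}$, with $k(i\nu_l)\ne0$. These $n_0$ functionals are also linearly independent.

Choose a finite-dimensional space of test functions on which both families remain independent. Conditions (B.3) define subspaces of codimension at most $2d+1$. A subsequence of them converges to a subspace $Z$ of codimension at most $2d+1$.

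Since $\Delta_l(i\nu_l+\sigma)=O(\sigma)$, Lemma 6 gives $\hat\lambda_l(i\nu_l)\hat u_l(i\nu_l)=0$ for every $\phi\in Z$. A vector space is not the union of two proper subspaces, so for each $l$ one of the two functionals vanishes on $Z$. At most $2d+1$ members of each independent family can do so. This proves the claim.

Part (iii) follows by taking $n_0=4d+3$. For (ii), take $n_0=\lfloor n/2\rfloor$ and form the direct sum of the real systems, adding the block $\dot x=-a_0x$ if $n$ is odd. A valid functional for the sum restricts, after complexification, to a valid functional for each system (B.4), with the same $f$. For large $j$, the claim therefore gives $(n-1)/2\le4d+2$. ∎
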